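# On the coverage of confidence bounds from a fixed number of sample average approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** The confidence bound of Mak, Morton and Wood for the optimality gap or the optimal value of a stochastic programme applies Student's formula to $M$ independent sample average approximations of size $N$. Its existing justifications require either $M\to\infty$ or asymptotically normal optimal values. In practice $M$ is small, and normality is generally lost when there are several optimal solutions. We prove that the bound is asymptotically valid for every fixed $M\ge2$ and every level above one half, and more generally whenever $NM\to\infty$. We assume i.i.d. sampling, a deterministic feasible set, bounded second moments and a uniform weak law of large numbers. No uniqueness, continuity or limit distribution is needed, whereas the uniform law cannot be omitted. We then study the worst case, as $N\to\infty$, over all problems with a bounded standardised third moment at an optimal solution. Its coverage falls short of the nominal level exactly when the critical value exceeds one. For a fixed level with normal quantile $z>1$, however, the shortfall equals $\exp\{-(1+o(1))M/(2(z^2-1))\}$ as $M\to\infty$. With thirty batches and nominal level 95%, the limiting worst-case coverage exceeds 94.95%.

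**Keywords** Stochastic programming · Sample average approximation · Optimality gap · Multiple replications procedure · Student's statistic · Dispersive order

## 1 Introduction

Consider the stochastic programme

$$f^*:=\inf_{x\in\mathcal X}\Big\{f(x):=\mathbb E[h(x,\xi)]\Big\},\tag{1}$$

where $\xi$ is a random vector with distribution $P$, defined on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. The feasible set $\mathcal X$ is a nonempty Borel subset of a Polish space. Throughout, $h$ is a real-valued Borel function which is integrable in $\xi$ for each $x$ and bounded below in $x$ for each $\xi$, and $f^*$ is finite. Given i.i.d. copies $\xi_1,\dots,\xi_N$ of $\xi$, the *sample average approximation* (SAA) of (1) is

$$\hat f_N^*:=\inf_{x\in\mathcal X}\Big\{\hat f_N(x):=\frac1N\sum_{i=1}^N h(x,\xi_i)\Big\}.\tag{2}$$

To certify a candidate solution $\bar x$, one needs an upper confidence bound for its optimality gap $\Gamma(\bar x):=f(\bar x)-f^*$, or a lower confidence bound for $f^*$. We treat both tasks together by letting $h_0$ stand for either $h(\bar x,\cdot)$ or the zero function, and setting

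$$\theta:=\mathbb E[h_0(\xi)]-f^*,\qquad \hat\theta_N:=\frac1N\sum_{i=1}^Nh_0(\xi_i)-\hat f_N^*.$$

Thus $\theta$ is $\Gamma(\bar x)$ or $-f^*$, and an upper bound is sought in both cases.

The standard method is the multiple replications procedure of Mak et al (1999). It computes copies $\hat\theta_{1,N},\dots,\hat\theta_{M,N}$ of $\hat\theta_N$ from $M\ge2$ independent batches and reports

$$\hat u_{N,M}:=\hat\mu+\frac{t\,\hat s}{\sqrt M},\qquad \hat\mu:=\frac1M\sum_{j=1}^M\hat\theta_{j,N},\qquad \hat s^2:=\frac1{M-1}\sum_{j=1}^M(\hat\theta_{j,N}-\hat\mu)^2.\tag{3}$$

Here $\epsilon\in(0,\tfrac12)$, and $t$ is the $(1-\epsilon)$-quantile of Student's distribution with $M-1$ degrees of freedom. Our subject is the error probability

$$\pi_{N,M}:=\mathbb P(\hat u_{N,M}<\theta).$$

Two justifications of (3) are available. The original one combines $\mathbb E[\hat\theta_N]\ge\theta$ with the central limit theorem (CLT) as $M\to\infty$. It leads to the usual advice to take about thirty batches, and hence to a conflict between the validity and the tightness of the bound, see Lam and Qian (2018), Section 2.2. The second keeps $M$ fixed and requires $\hat\theta_N$ to be asymptotically normal, as in the theory of batching (Glynn and Iglehart, 1990; Ibragimov and Müller, 2010; He and Lam, 2021). Yet even for Lipschitz integrands, the limit of $\sqrt N(\hat\theta_N-\theta)$ is the maximum of a Gaussian process over the solution set (Shapiro, 1991), which is generally skewed unless the solution is unique. The results on the conservativeness of Student's test by Benjamini (1983) and Bakirov and Székely (2006) concern symmetric distributions and do not apply.

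Much subsequent work has therefore developed other procedures. Bayraksan and Morton (2006) prove the validity of a single replication procedure for continuous integrands on compact sets, allowing several solutions, and report that its coverage can be low in small samples. Eichhorn and Römisch (2007) use extensions of the bootstrap. Lam and Qian (2018) use bagging, with resamples that are a vanishing fraction of the data unless the solution is unique. The non-asymptotic bounds of Guigues et al (2017) require convexity and known problem constants.

Our starting point is the analysis of (3) itself by Banholzer et al (2022), Proposition 7. For Lipschitz integrands on a compact set and *fixed* $M$, they show that the bound approaches the gap almost surely at the rate $\sqrt{\log\log N/N}$. They suggest that $M$ matters chiefly for the normal approximation. This leaves open whether the bound has its stated coverage in that regime, cf. Table 1.

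| regime | status of the bound (3) |
|---|---|
| $M\to\infty$, $N$ fixed | known to be valid |
| $M$ fixed, $N\to\infty$, normal limit | known to be valid |
| $M$ fixed, $N\to\infty$, non-normal limit or no limit | Theorem 2 |
| worst case over problems | Theorems 3–5 |

Table 1: Coverage results for the multiple replications procedure, each under its respective assumptions.

The optimistic bias of the SAA does not settle the question, because (3) is not monotone in the batch values. Raising the smallest value reduces $\hat s$ and may lower the bound.

In this paper, we prove that under bounded second moments and a uniform weak law of large numbers,

$$\limsup_{NM\to\infty}\pi_{N,M}\le\epsilon .$$

In particular, two batches suffice for a fixed problem. The reason is a structural property of optimal values: every subsequential limit of $\sqrt N(\hat\theta_N-\theta)$ is both stochastically larger and more dispersed than one and the same centred normal law. We also determine what survives when the problem may depend on $N$, subject only to a third moment bound at one optimal solution. The nominal level is then missed for every $M$ with $t>1$, but by an amount that is exponentially small in $M$, and we identify the exponent. To the best of our knowledge, neither result was known.

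Section 2 collects the tools. Section 3 establishes validity for a fixed problem, and Section 4 treats the worst case. Section 5 evaluates the bounds at the 95% level, and Section 6 concludes.

## 2 Student's Statistic and Gaussian Comparison

We write $Z,Z_1,Z_2,\dots$ for independent standard normal variables and put $\mathbf Z:=(Z_1,\dots,Z_M)$. Their distribution function is $\Phi$, with $\bar\Phi:=1-\Phi$ and $z_\epsilon:=\Phi^{-1}(1-\epsilon)$. On $\mathbb R^M$, the norm $\|\cdot\|$ is Euclidean, and inequalities and minima are taken componentwise.

### 2.1 The Region of Non-Coverage

For $y\in\mathbb R^M$ with mean $\bar y$ and sample standard deviation $s(y)$, let $U(y):=\bar y+t\,s(y)/\sqrt M$. With

$$Y_N:=\sqrt N(\hat\theta_N-\theta)$$

and its copies $Y_{j,N}$, the bound fails if and only if $U(Y_{1,N},\dots,Y_{M,N})<0$. Define

$$\Psi(y):=\sum_{j=1}^My_j-c\|y\|,\qquad c:=t\sqrt{\frac{M}{M-1+t^2}}.$$

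Using $(M-1)s(y)^2=\|y\|^2-M\bar y^2$ and squaring gives the familiar equivalence

$$U(y)<0\iff\Psi(-y)>0.\tag{4}$$

By the choice of $t$, we have $\mathbb P(U(\mathbf Z)\le0)=\mathbb P(\Psi(\mathbf Z)>0)=\epsilon$. Note that $c^2<M$, that $c>1$ if and only if $t>1$, and that $c\to z_\epsilon$ as $M\to\infty$.

The function $\Psi$ is concave and positively homogeneous. Hence, for $z\ne0$ and all $y$,

$$\Psi(y)\le\Psi(z)+\sum_{j=1}^M\partial_j\Psi(z)(y_j-z_j),\qquad \partial_j\Psi(z)=1-\frac{cz_j}{\|z\|}.\tag{5}$$

Although $U$ and $\Psi$ are not monotone in general, they are monotone in two restricted senses.

**Lemma 1** *Let $y,z\in\mathbb R^M$.*

*a) If $y\le z$ and $c\max_jz_j\le\|z\|$, then $\Psi(y)\le\Psi(z)$.*

*b) If $y_j=z_j+v(z_j)$ for all $j$, where $v$ is nonnegative and nondecreasing, then $U(y)\ge U(z)$.*

*Proof* Assertion a) is trivial for $z=0$ and follows from (5) otherwise. In b), we have $\bar y\ge\bar z$ and $|y_i-y_j|\ge|z_i-z_j|$. The latter gives $s(y)\ge s(z)$, since $M(M-1)s(y)^2=\sum_{i<j}(y_i-y_j)^2$. □

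### 2.2 Local Changes of Measure

We also need a standard asymptotic form of the Neyman–Pearson lemma, cf. van der Vaart (1998), Chapter 15. We include the short proof.

**Lemma 2** *Let $r>0$, and let $g$ be a bounded Borel function with $\int g\,dP=0$ and $\int g^2dP=1$. For large $N$, let $P_N$ have density $1+rg/\sqrt N$ with respect to $P$. If $P^{\otimes N}(A_N)\to\Phi(z)$ along a subsequence, where $z\in\mathbb R$, then along this subsequence*

$$\liminf P_N^{\otimes N}(A_N)\ge\Phi(z-r).$$

*Proof* By Taylor expansion and the CLT, $\Lambda_N:=\sum_i\log(1+rg(\xi_i)/\sqrt N)$ converges in distribution to $rZ-r^2/2$. For $\lambda:=e^{rz-r^2/2}$, we have

$$e^{\Lambda_N}\mathbf 1_{A_N}\ge\lambda\mathbf 1_{A_N}-(\lambda-e^{\Lambda_N})_+.$$

The expectation of the left-hand side is $P_N^{\otimes N}(A_N)$. That of the right-hand side tends to $\lambda\Phi(z)-\big(\lambda\Phi(z)-\Phi(z-r)\big)=\Phi(z-r)$. □

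## 3 Coverage for a Fixed Problem

In this section the problem and the candidate $\bar x$ are fixed. We assume:

(C1) $\sup_{x\in\mathcal X}\mathbb E[h^2(x,\xi)]<\infty$.

(C2) $\sup_{x\in\mathcal X}|\hat f_N(x)-f(x)|\to0$ in probability as $N\to\infty$.

Both assumptions hold if $\mathcal X\subset\mathbb R^n$ is compact, $h(\cdot,\xi)$ is continuous and $\mathbb E[\sup_xh^2(x,\xi)]<\infty$, see Shapiro et al (2014), Theorem 7.53. This covers the settings of Bayraksan and Morton (2006) and Banholzer et al (2022). They also hold for finite $\mathcal X$ with finite second moments, and for VC-subgraph classes with a square-integrable envelope, such as the discontinuous integrands studied by Nguyen et al (2026).

The infimum in (2) and the supremum in (C2) are universally measurable functions of the sample. There is also a universally measurable $\hat x_N$ with

$$\hat f_N(\hat x_N)\le\hat f_N^*+1/N,$$

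see Bertsekas and Shreve (1978), Propositions 7.47 and 7.50. As the probability space is complete, all of these are random elements.

### 3.1 A Linear Minorant

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L_2(P)$, and put

$$e_x:=h_0-h(x,\cdot)-\mathbb E[h_0(\xi)-h(x,\xi)].$$

Then

$$Y_N=\sup_{x\in\mathcal X}\Big\{\frac1{\sqrt N}\sum_{i=1}^Ne_x(\xi_i)-\sqrt N\,\Gamma(x)\Big\}.\tag{6}$$

Under (C1), $B:=\sup_x\|e_x\|_2$ is finite.

Bayraksan and Morton (2006) bound (6) from below by its value at an optimal solution of least variance. We need instead the least variance among *mixtures* of nearly optimal solutions. For $\delta>0$, let $K_\delta$ be the closed convex hull of $\{e_x:\Gamma(x)\le\delta\}$ in $L_2(P)$, and let $w_\delta$ be its element of least norm. Since $K_\delta$ shrinks as $\delta\downarrow0$, the limit

$$\sigma_*:=\lim_{\delta\downarrow0}\|w_\delta\|_2\le B$$

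exists.

**Lemma 3** *Suppose that (C1) holds.*

*a) There is a centred $w\in L_2(P)$ with $\|w\|_2=\sigma_*$ such that $Y_N\ge N^{-1/2}\sum_{i=1}^Nw(\xi_i)$ almost surely, for every $N$.*

*b) If $0<\eta<\sigma_*$, there are $\delta>0$ and a bounded centred Borel function $g$ with $\|g\|_2=1$ such that $\langle e_x,g\rangle\ge\sigma_*-\eta$ whenever $\Gamma(x)\le\delta$.*

*Proof* The projection inequality reads

$$\langle k,w_\delta\rangle\ge\|w_\delta\|_2^2,\qquad k\in K_\delta.\tag{7}$$

For $\delta'<\delta$ it yields $\|w_{\delta'}-w_\delta\|_2^2\le\|w_{\delta'}\|_2^2-\|w_\delta\|_2^2$. Hence $w_\delta$ converges to some $w\in\bigcap_\delta K_\delta$ of norm $\sigma_*$.

By (6), every convex combination $k$ of functions $e_x$ with $\Gamma(x)\le\delta$ satisfies $Y_N\ge N^{-1/2}\sum_ik(\xi_i)-\sqrt N\delta$. Some sequence of such combinations converges to $w$, $P$-almost everywhere. Passing to this limit and then letting $\delta\downarrow0$ along a sequence proves a).

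For b), choose $\delta$ with $\|w_\delta\|_2\ge\sigma_*-\eta/2$. Then choose a bounded centred unit vector $g$ within distance $\eta/(2B)$ of $w_\delta/\|w_\delta\|_2$, and apply (7). □

### 3.2 Limit Distributions of Optimal Values

Under (C1)–(C2), the sequence $\{Y_N\}$ need not converge in distribution, or even be tight. We therefore take limits in the compact space $[-\infty,\infty]$.

**Theorem 1** *Suppose that (C1)–(C2) hold and that $\sigma_*>0$. If a subsequence of $\{Y_N\}$ converges in distribution in $[-\infty,\infty]$, then its limit is distributed as*

$$\sigma_*\big(Z+v(Z)\big)$$

*for some nondecreasing function $v:\mathbb R\to[0,\infty]$.*

The monotonicity of $v$ says that the limit exceeds the normal law in the dispersive order (Shaked and Shanthikumar, 2007, Section 3.B). Deriving such a comparison from a local change of measure is akin to the spread inequality for estimators, see Klaassen (1989). In the proof below, a one-sided coupling takes the place of any regularity of the estimator.

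*Proof* All limits are taken along the subsequence. Let $F(s)$, $s\in\mathbb R$, be the mass that the limit assigns to $[-\infty,s]$. Lemma 3a) and the CLT give

$$F(s)\le\Phi(s/\sigma_*).\tag{8}$$

*Step 1: a local tilt raises $Y_N$.* Fix $r>0$ and $0<\eta<\sigma_*/2$, and take $\delta$ and $g$ from Lemma 3b). Let $L:=\sup|g|$, and let $Q$ have density $1+g/L\in[0,2]$ with respect to $P$.

On an enlarged probability space, take i.i.d. vectors $\zeta_i\sim Q$ and a random set $I\subset\{1,\dots,N\}$ that contains each index independently with probability $Lr/\sqrt N$. Let $I$, $\{\zeta_i\}$ and $\{\xi_i\}$ be independent. Put $\xi_i':=\zeta_i$ for $i\in I$ and $\xi_i':=\xi_i$ otherwise. The $\xi'_i$ are then i.i.d. with the law $P_N$ of Lemma 2, and $|I|/\sqrt N\to Lr$ in probability.

Let $Y_N'$ be the right-hand side of (6) with $\xi_i'$ in place of $\xi_i$, leaving $e_x$ and $\Gamma$ unchanged. Evaluating it at the point $\hat x_N$ obtained from the original sample gives

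$$Y_N'\ge Y_N-\frac1{\sqrt N}+\frac1{\sqrt N}\sum_{i\in I}e_{\hat x_N}(\zeta_i)-\frac1{\sqrt N}\sum_{i\in I}e_{\hat x_N}(\xi_i).\tag{9}$$

The last term is bounded in absolute value by

$$\frac{|I|}{\sqrt N}\,\sup_{x\in\mathcal X}\Big|\frac1{|I|}\sum_{i\in I}e_x(\xi_i)\Big|.$$

The set $I$ is independent of the sample, and $|I|\to\infty$ in probability. This bound therefore tends to zero in probability, by (C2) and the law of large numbers for $h_0$.

Given $I$ and the original sample, the term in (9) involving the $\zeta_i$ has mean $|I|\langle e_{\hat x_N},g\rangle/(L\sqrt N)$ and variance at most $2B^2|I|/N$. By Chebyshev's inequality, it equals $r\langle e_{\hat x_N},g\rangle+o_{\mathbb P}(1)$. Finally,

$$\Gamma(\hat x_N)\le2\sup_x|\hat f_N(x)-f(x)|+1/N,$$

so $\langle e_{\hat x_N},g\rangle\ge\sigma_*-\eta$ with probability tending to one. Consequently,

$$\mathbb P\big(Y_N'\ge Y_N+r(\sigma_*-2\eta)\big)\to1.\tag{10}$$

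*Step 2: a Lipschitz bound for $\Phi^{-1}\circ F$.* Let $s<s'$ be continuity points of $F$ with $F(s')>0$. By (8), $F(s')<1$. Apply Step 1 with $r:=(s'-s)/(\sigma_*-2\eta)$. Lemma 2 and (10) give

$$\Phi\big(\Phi^{-1}(F(s'))-r\big)\le\liminf\mathbb P(Y_N'\le s')\le\lim\mathbb P(Y_N\le s)=F(s).$$

Thus $F(s)>0$, and letting $\eta\downarrow0$ yields

$$\Phi^{-1}(F(s'))-\Phi^{-1}(F(s))\le(s'-s)/\sigma_*.\tag{11}$$

*Step 3: the representation.* If $F\equiv0$, take $v\equiv\infty$. Otherwise $G:=\Phi^{-1}\circ F$ is real-valued and nondecreasing. Since continuity points are dense, (11) shows that $G$ is Lipschitz with constant $1/\sigma_*$. By (8), $G(s)\le s/\sigma_*$.

Define $\psi(z):=\inf\{s:G(s)\ge z\}\in(-\infty,\infty]$. Then $\mathbb P(\psi(Z)\le s)=F(s)$, and $G(\psi(z))=z$ whenever $\psi(z)$ is finite. The two properties of $G$ now give $\psi(z)\ge\sigma_*z$ and $\psi(z')\ge\psi(z)+\sigma_*(z'-z)$ for $z<z'$. Hence $v(z):=\psi(z)/\sigma_*-z$ is as required. □

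### 3.3 Validity of the Confidence Bound

We can now prove the main result.

**Theorem 2** *Suppose that (C1)–(C2) hold, and let $\epsilon\in(0,\frac12)$. Then, for every fixed $M\ge2$,*

$$\liminf_{N\to\infty}\mathbb P(\theta\le\hat u_{N,M})\ge1-\epsilon.$$

*More generally, the same inequality holds along every sequence of pairs $(N,M)$ with $M\ge2$ and $NM\to\infty$.*

*Proof* If $\sigma_*=0$, Lemma 3a) gives $\hat\theta_{j,N}\ge\theta$ almost surely, so $\pi_{N,M}=0$. Let $\sigma_*>0$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $M$ is constant, $N\to\infty$, and $Y_N$ converges in distribution in $[-\infty,\infty]$.* By Theorem 1 and independence, $(Y_{1,N},\dots,Y_{M,N})$ converges in distribution to the vector $\mathbf Y$ with coordinates $\sigma_*(Z_j+v(Z_j))$.

Let $C$ be the closure of $\{y\in\mathbb R^M:U(y)<0\}$ in $[-\infty,\infty]^M$. Since $U(y)\ge\bar y$, a point of $C$ with no coordinate equal to $-\infty$ is finite and satisfies $U\le0$. By Lemma 1b), $\mathbf Y\in C$ thus implies $U(\mathbf Z)\le0$. The portmanteau theorem yields

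$$\limsup\pi_{N,M}\le\mathbb P(\mathbf Y\in C)\le\mathbb P(U(\mathbf Z)\le0)=\epsilon.$$

*Case 2: $M\to\infty$.* Let $W_{j,N}$ be the value of $-(\sigma_*\sqrt N)^{-1}\sum_iw(\xi_i)$ in batch $j$, and let $\mathbf W$ be the vector of these values. Since $-Y_{j,N}/\sigma_*\le W_{j,N}$, equivalence (4) and Lemma 1a) give

$$\pi_{N,M}\le\mathbb P\big(\Psi(\mathbf W)>0\big)+\mathbb P\big(c\max_jW_{j,N}>\|\mathbf W\|\big).\tag{12}$$

The family $\{W_{1,N}^2:N\in\mathbb N\}$ is uniformly integrable, because $W_{1,N}$ converges in distribution to $Z$ as $N\to\infty$ and has second moment one. Lindeberg's condition therefore holds, however $N$ depends on $M$. It follows that $M^{-1/2}\sum_jW_{j,N}\to Z$ in distribution, while $\|\mathbf W\|^2/M\to1$ and $\max_j|W_{j,N}|/\sqrt M\to0$ in probability. Since $c\to z_\epsilon$, the right-hand side of (12) tends to $\epsilon$. □

*Remark 1* The constant $1-\epsilon$ cannot be improved. For fixed $M$, it is the limiting coverage whenever $Y_N$ has a nondegenerate centred normal limit. Among problems satisfying (C1)–(C2), the classical normal case is thus least favourable.

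## 4 Worst-Case Coverage

The sample size at which Theorem 2 takes effect depends on the problem and the candidate. This matters when $\Gamma(\bar x)$ is comparable to the sampling error of a batch. We therefore turn to bounds that are uniform over problems, and replace (C1)–(C2) by a condition at a single point:

(D) Problem (1) has an optimal solution $x^*$ with $\sigma^2:=\mathbb E[e_{x^*}^2(\xi)]\in(0,\infty)$ and $\kappa:=\mathbb E|e_{x^*}(\xi)|^3/\sigma^3<\infty$.

The excluded case $\sigma=0$ is trivial, since then $\pi_{N,M}=0$ by (6). Fix $\kappa_0\ge2$, and define the limiting worst-case error probability

$$\beta_M:=\limsup_{N\to\infty}\ \sup\ \pi_{N,M},$$

where the supremum runs over all problems and choices of $h_0$ that satisfy (D) with $\kappa\le\kappa_0$.

### 4.1 Reduction to a Gaussian Problem

Let $\overline\beta_M$ be the supremum of $\mathbb P(\Psi(\mathbf V)>0)$ over all vectors $\mathbf V$ with i.i.d. real coordinates such that $\mathbb P(V_1>s)\le\bar\Phi(s)$ for all $s$. For $d>0$, put

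$$\tau_M(d):=\mathbb P\big(\Psi(\mathbf Z\wedge d)>0\big).$$

**Theorem 3** *If (D) holds, then for all $N\ge1$ and $M\ge2$,*

$$\pi_{N,M}\le\overline\beta_M+\frac{M\kappa}{2\sqrt N}.\tag{13}$$

*Moreover, $\tau_M(d)\le\beta_M\le\overline\beta_M$ for every $d>0$.*

*Proof* Put $V_j:=-Y_{j,N}/\sigma$ and $\rho:=\kappa/(2\sqrt N)$. Evaluate (6) at $x^*$ and apply the Berry–Esseen inequality, whose constant for i.i.d. sums is below $\frac12$ (Korolev and Shevtsova, 2012). This gives $\mathbb P(V_1>s)\le\bar\Phi(s)+\rho$ for all $s$.

Let $\tilde V_1$ have the tail function $\min\{\mathbb P(V_1>s),\bar\Phi(s)\}$. The difference between the tail functions of $V_1$ and $\tilde V_1$ lies in $[0,\rho]$, so their laws differ by at most $\rho$ on any interval. The set $\{\Psi>0\}$ is convex, so its coordinate sections are intervals. Replacing the $V_j$ one at a time by independent copies of $\tilde V_1$ thus changes its probability by at most $M\rho$. This proves (13), and hence $\beta_M\le\overline\beta_M$.

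For the lower bound, take

$$\mathcal X=[0,1],\qquad h(x,\xi)=x\xi,\qquad \xi\sim\mathcal N(d/\sqrt N,1),\qquad \bar x=1,\tag{14}$$

and $h_0=h(\bar x,\cdot)$. Here $\kappa=\mathbb E|Z|^3<2$, $\theta=d/\sqrt N$, and $\hat\theta_N$ is the positive part of the sample mean. Hence $-Y_N$ is distributed as $Z\wedge d$, and $\pi_{N,M}=\tau_M(d)$. □

*Remark 2* Inequality (13) involves neither the dimension nor any regularity of $h$ in $x$. It holds conditionally for a random candidate that is independent of the batches, with $\kappa$ evaluated at that candidate. It also remains true if each $\hat f_N^*$ is replaced by a finite lower bound, such as the value of a relaxation, computed from its own batch by a common measurable rule.

By the quantile transformation, each vector in the definition of $\overline\beta_M$ can be written as $V_j=Z_j-v(Z_j)$ with a Borel function $v:\mathbb R\to[0,\infty)$. In contrast to Theorem 1, $v$ need not be monotone. We will use the decomposition

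$$\mathbb P(\Psi(\mathbf V)>0)-\epsilon=\mathbb P(A^+)-\mathbb P(A^-),\tag{15}$$

where

$$A^+:=\{\Psi(\mathbf Z)\le0<\Psi(\mathbf V)\},\qquad A^-:=\{\Psi(\mathbf V)\le0<\Psi(\mathbf Z)\}.$$

In the special case $\mathbf V=\mathbf Z\wedge d$, inequality (5) at $\mathbf V$ shows that on $A^-$,

$$0<\Big(1-\frac{cd}{\|\mathbf V\|}\Big)\sum_j(Z_j-d)_+.$$

Hence $\|\mathbf V\|>cd$ on $A^-$. Since $|V_i|\le|Z_i|$, we obtain in this case

$$A^-\subset\bigcup_{j=1}^M\Big\{Z_j>d,\ \sum_{i\ne j}Z_i^2>(c^2-1)d^2\Big\}.\tag{16}$$

### 4.2 A Fixed Number of Batches

For integers $1\le k<c^2$, let $Q_k:=\sum_{j=k+1}^MZ_j^2$ and

$$p_k:=\mathbb P\Big(\min_{j\le k}Z_j>\sqrt{Q_k/(c^2-k)}\Big),\qquad q_k:=\mathbb P\Big(\sum_{j=k+1}^MZ_j>\sqrt{(c^2-k)Q_k}\Big).$$

**Theorem 4** *Let $M\ge2$ and $\epsilon\in(0,\frac12)$.*

*a) $\epsilon\le\beta_M\le\overline\beta_M\le\epsilon+\sum_{1\le k<c^2}\binom Mkp_kq_k$.*

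*b) If $t\le1$, then $\beta_M=\epsilon$. If $t>1$, then $\beta_M\ge\tau_M(d)>\epsilon$ for all sufficiently large $d$.*

*c) $\beta_M\ge2^{-M}$, with equality if $t\ge M-1$.*

*Proof* a) The first inequality holds because $\tau_M(d)\to\epsilon$ as $d\to\infty$. For the last one, consider a realisation $z$ of $\mathbf Z$ on $A^+$ with no zero coordinate. The set $\{y\le z:\Psi(y)\ge0\}$ is compact. So $\Psi$ attains its maximum over $\{y\le z\}$ at some point $y$, with $\Psi(y)>0$ and $y\ne z$.

Let $I:=\{j:y_j<z_j\}$ and $k:=|I|\ge1$. For $j\in I$, we have $\partial_j\Psi(y)=0$, that is, $y_j=a:=\|y\|/c>0$. Therefore

$$Q:=\sum_{j\notin I}z_j^2=(c^2-k)a^2.$$

This forces $k\le c^2<M$, whence $Q>0$ and $k<c^2$. We conclude that

$$\min_{j\in I}z_j>\sqrt{Q/(c^2-k)}\qquad\text{and}\qquad\sum_{j\notin I}z_j-\sqrt{(c^2-k)Q}=\Psi(y)>0.$$

For fixed $I$, the second event depends only on the direction of $(Z_j)_{j\notin I}$, and so is independent of the first. A union bound over $I$ and (15) prove a).

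b) If $t\le1$, the sum in a) is empty. Let $t>1$, so that $1<c<\sqrt M$. By the intermediate value theorem, there is $b\in(0,1)$ such that $y:=(1,b,\dots,b)$ satisfies $\Psi(y)=0$. Then

$$\|y\|^2<1+(M-1)b=c\|y\|.$$

Thus $\|y\|<c$ and $\partial_1\Psi(y)<0$. Since $\sum_jy_j\partial_j\Psi(y)=\Psi(y)=0$, the other partial derivatives are positive.

For small $\eta>0$, the point $z:=(1+\eta,b+\eta^2,\dots,b+\eta^2)$ therefore satisfies

$$\Psi(z)<0<\Psi(z\wedge1),\qquad\|z\|<c'$$

for some $c'<c$. These inequalities persist on an open neighbourhood $O$ of $z$. For $\mathbf V=\mathbf Z\wedge d$, homogeneity gives

$$\mathbb P(A^+)\ge\mathbb P(\mathbf Z\in dO)\ge(2\pi)^{-M/2}d^M\operatorname{vol}(O)\,e^{-c'^2d^2/2}.$$

By (16), $\mathbb P(A^-)\le\mathbb P(\|\mathbf Z\|>cd)=e^{-c^2d^2/2+o(d^2)}$. Hence (15) is positive for large $d$.

c) Since $\Psi(d,\dots,d)>0$, we have $\tau_M(d)\ge\bar\Phi(d)^M$, which tends to $2^{-M}$ as $d\downarrow0$. If $t\ge M-1$, then $c^2\ge M-1$. By the Cauchy–Schwarz inequality, $\Psi(y)>0$ then forces every $y_j$ to be positive, so $\overline\beta_M\le2^{-M}$. □

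By c), some critical value achieves a limiting worst-case error of at most $\alpha$ if and only if $M\ge\log_2(1/\alpha)$. The probability $2^{-M}$ is familiar from the convex hull method of Kuchibhotla et al (2024), which uses the extreme batch values in place of Student's formula.

### 4.3 Exponential Rate in the Number of Batches

For skewed batch values, the normal approximation of Student's statistic generally has an error of order $M^{-1/2}$. The worst possible loss of coverage turns out to be far smaller.

**Theorem 5** *Fix $\epsilon<\bar\Phi(1)$, so that $z_\epsilon>1$. Then*

$$\lim_{M\to\infty}\frac1M\log(\beta_M-\epsilon)=\lim_{M\to\infty}\frac1M\log(\overline\beta_M-\epsilon)=-\frac1{2(z_\epsilon^2-1)}.$$

*The exponent is attained by the one-dimensional linear programmes (14).*

*Proof* Fix $\eta\in(0,1)$, and put $\lambda:=1/(z_\epsilon^2-1)$ and $d_\pm:=\sqrt{(1\pm\eta)\lambda M}$. Below, $M$ is sufficiently large. Its threshold and all constants depend only on $\epsilon$ and $\eta$.

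*Step 1: estimates near the boundary of $\{\Psi>0\}$.* Let

$$n:=M-1,\qquad \mathbf Z':=(Z_2,\dots,Z_M),\qquad S:=\sum_{j\ge2}Z_j,\qquad R:=(Z_j-S/n)_{j\ge2}.$$

Then $Z_1$, $S$ and $R$ are independent, with $S\sim\mathcal N(0,n)$ and $\|R\|^2\sim\chi^2_{M-2}$. For $a\in\mathbb R$, we have $\Psi(a,\mathbf Z')=\ell(S)$, where

$$\ell(s):=a+s-c\sqrt{a^2+s^2/n+\|R\|^2}.$$

The slopes of $\ell$ differ from one by at most $c/\sqrt n\le\frac12$. Hence, for all $a$ and all $u\ge0$,

$$\mathbb P\big(-u<\Psi(a,\mathbf Z')\le0\,\big|\,R\big)\le u/\sqrt n.\tag{17}$$

Consider the event

$$E:=\Big\{\big|\|R\|^2/M-1\big|\le\eta/2,\ \max_j|R_j|\le M^{1/4}\Big\}.$$

Its probability tends to one, so we may assume $\mathbb P(E)\ge\frac12$. On $E$, and for $0<a\le d_+$, we have $\ell(0)=O(\sqrt M)$. For $u\in[0,1]$, the interval $\{s:0<\ell(s)\le u\}$ therefore lies within $O(\sqrt M)$ of the origin, and its length is at least $2u/3$. Consequently, there is a constant $K>0$ such that the event

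$$D(a,u):=E\cap\{0<\Psi(a,\mathbf Z')\le u\}$$

satisfies

$$\mathbb P(D(a,u))\ge\frac u{K\sqrt M},\qquad 0<a\le d_+,\quad 0\le u\le1.\tag{18}$$

On $D(a,u)$ we have $S=O(\sqrt M)$, and thus

$$\max_{j\ge2}|Z_j|\le2M^{1/4},\qquad(1-\eta/2)M\le\|\mathbf Z'\|^2\le(1+\eta/2)M+O(1).$$

In particular, $\partial_j\Psi(a,\mathbf Z')>0$ for $j\ge2$. Moreover,

$$\partial_1\Psi(a,\mathbf Z')=1-\frac{c}{\sqrt{1+\|\mathbf Z'\|^2/a^2}},\qquad c^2\to1+1/\lambda.$$

Since $\frac{1-\eta/2}{1-\eta}>1>\frac{1+\eta/2}{1+\eta}$, there is a constant $\alpha\in(0,1]$ such that on $D(a,u)$,

$$\partial_1\Psi(a,\mathbf Z')\ge\alpha\quad\text{if }a\le d_-,\qquad\quad\partial_1\Psi(a,\mathbf Z')\le-\alpha\quad\text{if }a=d_+.\tag{19}$$

Finally, $(c^2-1)d_\pm^2/M\to1\pm\eta$. Chernoff's bound thus provides $\gamma>0$ with

$$\mathbb P\big(\|R\|^2<(c^2-1)d_-^2\big)\le e^{-\gamma M},\qquad\mathbb P\big(\|\mathbf Z'\|^2>(c^2-1)d_+^2\big)\le e^{-\gamma M}.\tag{20}$$

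*Step 2: the upper bound.* Let $V_j=Z_j-v(Z_j)$ with an arbitrary Borel function $v\ge0$, and put

$$m:=\mathbb E\big[(v(Z_1)\wedge1)\,\mathbf 1_{\{0<Z_1\le d_-\}}\big].$$

Suppose that $0<Z_1\le d_-$ and that $D(Z_1,\alpha(v(Z_1)\wedge1))$ occurs. Then all partial derivatives of $\Psi$ at $\mathbf Z$ are positive, and (5) and (19) give

$$\Psi(\mathbf V)\le\Psi(\mathbf Z)-\alpha v(Z_1)\le0<\Psi(\mathbf Z).$$

Conditioning on $Z_1$ and using (18), we obtain

$$\mathbb P(A^-)\ge\frac{\alpha m}{K\sqrt M}.\tag{21}$$

To bound $\mathbb P(A^+)$, let $J:=\{j:cZ_j>\|\mathbf Z\|\}$ be the set of indices with a negative partial derivative. It has fewer than $c^2$ elements, and every partial derivative is at least $-c$. By (5), on $A^+$ there is thus some $j\in J$ with

$$-c^3v(Z_j)<\Psi(\mathbf Z)\le0.$$

By symmetry, it suffices to consider $j=1$ and to multiply by $M$. If $1\in J$, then either $Z_1>d_-$, or both $0<Z_1\le d_-$ and $\|R\|^2<(c^2-1)d_-^2$. Given $Z_1$ and $R$, the displayed event has probability at most $v(Z_1)\wedge1$, by (17) and $c^3\le\sqrt n$. Together with (20), this gives

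$$\mathbb P(A^+)\le M\bar\Phi(d_-)+Me^{-\gamma M}m.\tag{22}$$

The same factor $m$ appears in (21) and (22). Once $Me^{-\gamma M}\le\alpha/(K\sqrt M)$, which is a condition not involving $v$, the last term of (22) is at most $\mathbb P(A^-)$. Hence, by (15),

$$\overline\beta_M-\epsilon\le M\bar\Phi(d_-)\le Me^{-(1-\eta)\lambda M/2}.$$

*Step 3: the lower bound.* Let $\mathbf V=\mathbf Z\wedge d_+$. Suppose that $Z_1\ge d_++1$ and that $D(d_+,\alpha)$ occurs. Then $\mathbf V=(d_+,\mathbf Z')$, and (5) and (19) give

$$\Psi(\mathbf Z)\le\Psi(\mathbf V)-\alpha\le0<\Psi(\mathbf V).$$

So $A^+$ occurs. Bounding $\mathbb P(A^+)$ by (18), and $\mathbb P(A^-)$ by (16) and (20), we find

$$\tau_M(d_+)-\epsilon\ge\frac{\alpha\,\bar\Phi(d_++1)}{K\sqrt M}-M\bar\Phi(d_+)e^{-\gamma M}.$$

Both normal tails equal $\exp\{-d_+^2/2+O(\sqrt M)\}$, so the first term dominates. Thus

$$\tau_M(d_+)-\epsilon\ge\exp\big\{-(1+\eta)\lambda M/2-O(\sqrt M)\big\}.$$

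Since $\tau_M(d_+)\le\beta_M\le\overline\beta_M$, letting $\eta\downarrow0$ completes the proof. □

### 4.4 The Role of the Uniform Law of Large Numbers

The programmes (14) change with $N$. Without (C2), a single problem can imitate them along a subsequence, so this assumption cannot be deleted from Theorem 2.

**Proposition 1** *Let $M\ge2$ and $\epsilon$ be such that $t>1$. There is a problem (1) with bounded $h$ and a unique optimal solution for which $\limsup_{N\to\infty}\pi_{N,M}>\epsilon$.*

*Proof* By Theorem 4b), choose $d$ with $\tau_M(d)>\epsilon$. Let $N_1\ge16$ be an integer so large that all of the following $n_k$ are positive:

$$N_{k+1}:=N_k^4,\qquad\gamma_k:=N_k^{-1/4},\qquad n_k:=\big\lfloor\big(N_k-N_k^{3/4}-d\sqrt{N_k}\big)/2\big\rfloor.$$

Let $\xi$ be uniform on $[0,1]$, and let $h_0=0$. The feasible set consists of a point $x^*$ and all pairs $(k,A)$, where $A\subset[0,\frac12]$ is nonempty and has at most $n_k$ elements. We encode $A$ as a tuple in $[0,\frac12]^{n_k}$. Put

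$$h(x^*,\xi):=1-2\cdot\mathbf 1_{[0,1/2]}(\xi),\qquad h((k,A),\xi):=1-\gamma_k-2\cdot\mathbf 1_A(\xi).$$

Then $f(x^*)=0$, while $f\ge\frac12$ elsewhere.

Let $W_N:=-\sqrt N\hat f_N(x^*)$. The sample points are almost surely distinct, so optimising over $A$ gives

$$Y_N=\max\Big\{W_N,\ \sup_{l\ge1}\Big[\min\Big\{W_N,\frac{2n_l-N}{\sqrt N}\Big\}+\gamma_l\sqrt N\Big]\Big\}.$$

Now take $N=N_k$ and let $k\to\infty$. The term $l=k$ tends to $-d$ in probability. The terms $l>k$ are at most $W_N+N_k^{-1/2}$. The terms $l<k$ are at most $N_{k-1}/\sqrt{N_k}-\frac12\sqrt{N_k}$, which tends to $-\infty$.

Since $W_N$ is asymptotically standard normal, $-Y_{N_k}$ converges in distribution to $Z\wedge d$. As $\{\Psi>0\}$ is open, we conclude that $\liminf_k\pi_{N_k,M}\ge\tau_M(d)>\epsilon$. □

## 5 Numerical Illustration

We evaluate the preceding results for $\epsilon=0.05$. All figures refer to the limit $N\to\infty$. For finite $N$, the term $M\kappa/(2\sqrt N)$ from (13) must be added to the worst-case upper bounds.

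For a fixed problem satisfying (C1)–(C2), the coverage is at least 95% for every $M\ge2$. The worst case behaves differently when $M$ is very small. The critical values for $M=2$ and $M=3$ are $6.31$ and $2.92$, so Theorem 4c) gives $\beta_2=1/4$ and $\beta_3=1/8$. For $M=4$, no critical value attains 95% in the worst case. For $M=5$, the enlarged critical value $t=4$ gives a worst-case error of $1/32$.

For large $M$, Theorem 5 shows that $\beta_M-0.05$ decays exponentially, with exponent approximately $0.293$. For the customary choice $M=30$, we have $t\approx1.6991$ and $c^2\approx2.7162$, so the sum in Theorem 4a) has two terms. Writing $T_\nu$ for a Student variable with $\nu$ degrees of freedom, we find

$$p_1\le\mathbb P(T_{29}>4.11)<1.65\cdot10^{-4},\qquad q_1\le\mathbb P(T_{28}>1.32)<0.1.$$

The inequality $\bar\Phi(s)\le\frac12e^{-s^2/2}$ for $s\ge0$ gives $p_2\le\frac14(1-2/c^2)^{14}$, so the second term is below $10^{-6}$. Hence

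$$0.05<\beta_{30}<0.0505.$$

## 6 Conclusion

Under bounded second moments and a uniform weak law of large numbers, the multiple replications bound is asymptotically valid for any fixed number $M\ge2$ of batches. The optimal values need not be asymptotically normal. Optimisation increases both their location and their dispersion relative to a normal law, and Student's formula is monotone under that combination.

Uniformly over problems with a bounded standardised third moment at an optimal solution, only the comparison of locations remains. The limiting coverage then falls below the nominal level whenever the critical value exceeds one, but by an amount that decays exponentially in $M$, at the rate given in Theorem 5. The results concern one-sided bounds and deterministic feasible sets. Problems with expectation constraints, for which the representation (6) is not available, are not covered.
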